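\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\lt}{\lambda_{\boldsymbol\theta}}
\newcommand{\ip}{\langle f_i,f_j\rangle}

\title{A Short Proof of the Error Bounds for Hawkes Cross-Impact Estimation under Heterogeneous Background}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two event streams share a fluctuating background, a Hawkes process with constant baseline mistakes part of the fluctuation for interaction. \citet{chen2023} quantified this error for an impact window of width $\sigma$, and showed that it shrinks when the background of the source is added as a regressor. We derive their results directly from the score equation, with no profile likelihood. For the standard fit, two substitutions give an exact identity for the error, and a squeeze gives its limit: the covariance of the backgrounds divided by the mean source rate. For the enlarged fit with background amplitude $r$, we improve the impact error from $o(r^2+\sigma)$ to $O(r^3+r\sigma)$. The argument also shows how the original statements must be read. They hold with constants that depend on the modulus of strong convexity, but this modulus is $O(\sigma)$. With constants independent of $\sigma$, the linear decay of the first error and the estimate for the background coefficient are false in general, and we prove the correct versions.
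\end{abstract}

\section{Introduction}

Event timestamps are the raw data in studies of neuronal spiking \citep{pillow2008}, financial order flow \citep{bacry2015} and social media \citep{smart2026}. A recurring question is whether events in one stream trigger events in another shortly afterwards. The multivariate Hawkes process (MHP) \citep{hawkes1971} addresses it by fitting an \textit{impact function} from a source stream to a target stream, on top of a constant baseline.

However, baselines are rarely constant, and streams that rise and fall together can look coupled. \citet{chen2023} analyzed this effect for maximum likelihood estimation (MLE). Their main theoretical result consists of three propositions. The first two relate the error in the fitted impact to the inner product of the backgrounds, in the deterministic and the stationary case. The third says that regressing on the source background removes the leading error. Their proof treats the two cases separately. It passes through a population profile likelihood, an approximate solution for the nuisance parameters, and a second-order expansion for the mean of a ratio. Strong convexity then converts a gradient estimate into an error estimate.

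In this paper, we work at the fitted parameter, where the gradient is exactly zero. Because the model is linear, this is an orthogonality relation that can be solved for the error. Our contributions are the following.
\begin{itemize}
\item For the standard MHP, we obtain an exact identity for the error, and its short-window limit, in a few lines. One proof covers deterministic, stationary and non-stationary square-integrable backgrounds (Proposition~\ref{prop:standard}).
\item For the enlarged fit, the same relation gives a sharper rate and the existence of the minimizer, without assuming strong convexity (Proposition~\ref{prop:enlarged}).
\item We deduce the three original propositions with their dependence on the convexity constants made explicit (Proposition~\ref{prop:original}). Two examples show that this dependence cannot be dropped (Section~\ref{sec:examples}).
\end{itemize}

\section{Related Work}

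\textbf{Hawkes process with varying background.} The model, the statements we reprove and the idea of regressing on the source background are due to \citet{chen2023}. We also share with them the observation that a short window seldom holds two events. We know of no other proof of their propositions. Their Appendix E derives an approximate bias formula for a Gaussian shot-noise background, and its limit as $\sigma\to0$ agrees with our Proposition~\ref{prop:standard}. Spurious excitation from a changing baseline was documented by \citet{filimonov2015}, and \citet{jung2026} study it through second-order statistics. \citet{mossel2026} recover the dependency graph of a non-stationary MHP from counts of short event patterns rather than by MLE.

\textbf{Misspecified likelihood and omitted variables.} The asymptotics of point process MLE go back to \citet{ogata1978}, and the Kullback--Leibler description of a misspecified MLE to \citet{white1982}. Our tools are classical. Score equations are weighted normal equations \citep{nelder1972}; see \citet{davis2026} for the estimating-equation view of Hawkes processes. It is also well known that a linear intensity fit reproduces the mean event rate. Our error identity has the form of the textbook bias formula for instrumental variables \citep{angrist2009}. Omitted variable bias in spiking models is studied by \citet{stevenson2018}.

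\textbf{Cross-correlogram.} Shared rate modulation produces correlogram peaks without any interaction \citep{brody1999}, which motivates jitter tests \citep{amarasingham2012} and smooth-intensity null models \citep{smart2026}. Proposition~\ref{prop:standard} shows that the MLE inherits this artifact: its limiting error is the mean excess of the target background at a source event.

\section{Analysis and Methods}

\subsection{Basic Concepts}

Let $N_j$ be a point process on $[0,T]$ with intensity $\lambda_j$, and let $\lt>0$ be a predictable candidate intensity. The negative log-likelihood is $\int_0^T\lt\,dt-\int_0^T\log\lt\,dN_j$. By the definition of intensity, $dN_j$ may be replaced by $\lambda_j\,dt$ under the expectation \citep{daley2008}.

\textit{From now on $t$ is uniform on $[0,T]$, independent of everything else, and $\E$ also averages over $t$.} Processes are evaluated at $t$ and treated as random variables. The expected negative log-likelihood per unit time is then
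\[
\Lambda(\bt)=\E[\lt-\lambda_j\log\lt],
\]
and we study its minimizer $\bt_{KL}$, the population value of the MLE.

Suppose that $\lt$ is a linear combination of regressors with coefficients $\bt$. Then $\Lambda$ is convex. For $Z$ in the span of the regressors, the derivative of $\Lambda$ in the direction that adds $Z$ to $\lt$ is $-\E[(\lambda_j-\lt)Z/\lt]$. Wherever the gradient vanishes, we therefore have the \textit{score equation}
\begin{equation}\label{score}
\E\Big[\frac{\lambda_j-\lt}{\lt}\,Z\Big]=0\qquad\text{for every $Z$ in the span of the regressors.}
\end{equation}
Note that $Z=\lt$ is allowed.

\subsection{Representative Model}

We use the model of \citet[Section 3.3]{chen2023} and write $\sigma$ for their $\sigma_h$. Fix $\alpha_i,\alpha_j,c>0$, and let $X(t)$ count the events of the source $N_i$ in $[t-\sigma,t)\cap[0,T]$. The true intensities are
\begin{equation}\label{model}
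\lambda_i=\alpha_i+f_i,\qquad \lambda_j=\alpha_j+f_j+cX .
\end{equation}
The backgrounds $f_i\ge-\alpha_i$ and $f_j\ge-\alpha_j$ are square integrable, do not depend on $\sigma$, and satisfy $\E f_i=\E f_j=0$. Given their paths, $N_i$ is a Poisson process, as in Lemma B.1 of that paper. We put $\ip=\E[f_if_j]$. This equals $T^{-1}\int_0^Tf_if_j\,dt$ for deterministic backgrounds and $\Cov(f_i,f_j)$ for stationary ones.

The \textit{standard} fit and, when $f_i\neq0$, the \textit{enlarged} fit are
\begin{align}
\lt&=\theta_0+\theta_2X,\label{standard}\\
\lt&=\theta_0+\theta_1g+\theta_2X,\qquad g=f_i/\sqrt{\E f_i^2}.\label{enlarged}
\end{align}
Since $X$ takes every value in $\{0,1,2,\dots\}$, positivity of $\lt$ forces $\theta_0>0$ and $\theta_2\ge0$. In all statements, $\theta_0,\theta_1,\theta_2$ denote the coordinates of $\bt_{KL}$. Let
\[
r=\max\{\|f_i\|_\infty,\|f_j\|_\infty\},\qquad \beta=\E[f_jg].
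\]
In this notation, the claims of \citet{chen2023} are
\begin{align}
|\theta_2-c|&=\Theta\Big(\Big|\frac{\ip}{\alpha_j+c}\,\sigma+o(\sigma)\Big|\Big)&&\text{for \eqref{standard}},\tag{C1}\label{C1}\\
\theta_2-c&=o(r^2+\sigma)&&\text{for \eqref{enlarged}},\tag{C2}\label{C2}\\
\theta_1-\beta&=o(r^2+\sigma)&&\text{for \eqref{enlarged}}.\tag{C3}\label{C3}
\end{align}
Claim \eqref{C1} is their Propositions 1 and 2, and the other two are their Proposition 3. (The printed form of \eqref{C2} omits $c$, but its proof concerns the difference.) They take $\bt_{KL}$ to be a zero of the gradient. Their implied constants come from their Assumption 1, which we state with its domain made explicit. Write $\bt^*=(\alpha_j,c)$ for \eqref{standard} and $\bt^*=(\alpha_j,0,c)$ for \eqref{enlarged}.

\begin{assumption}\label{ass}
On a convex parameter set containing $\bt_{KL}$ and a fixed neighborhood of $\bt^*$, the eigenvalues of the Hessian of $\Lambda$ lie in $[\mu,L]$, where $\mu>0$.
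\end{assumption}

\subsection{Error of the Two Fits}

Our first two results do not use Assumption~\ref{ass}. All proofs are in Appendix~\ref{app:proofs}.

\begin{prop}\label{prop:standard}
For the standard fit, suppose that $\nabla\Lambda(\bt_{KL})=0$ for all small $\sigma$, and let $Y=(\theta_0+\theta_2)X/(\theta_0+\theta_2X)$. Then
\[
\theta_2-c=\frac{\E[f_jY]}{\Cov(X,Y)}\ \longrightarrow\ \frac{\ip}{\alpha_i}\qquad\text{as }\sigma\to0 .
\]
\end{prop}

The hypothesis holds automatically when $c+\ip/\alpha_i>0$ (Lemma~\ref{lem:interior}). The idea is that $Y=X$ unless the window holds two or more events. The MLE thus behaves like a least squares slope, with error $\Cov(f_j,X)/\operatorname{Var}(X)$, whose numerator and denominator both carry a factor $\sigma$.

\begin{prop}\label{prop:enlarged}
For the enlarged fit, suppose that $|g|\le K$ and that the paths of $f_i$ are $K$-Lipschitz. If $r$ and $\sigma$ are small enough, then $\Lambda$ has a unique minimizer, and
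\begin{align*}
\theta_2&=c+O(r^3+r\sigma),\\
\theta_1&=\beta-\frac{\beta}{\alpha_j}\,\E\big[(f_j-\beta g)g^2\big]+O(r^3+r\sigma).
\end{align*}
The thresholds and implied constants depend only on $\alpha_i,\alpha_j,c,K,T$.
\end{prop}

Both conditions involving $K$ belong to the original setting. A bounded derivative of $f_i$ is required in Lemma B.1 of \citet{chen2023}. A bound on $g$ is forced once $\lt>0$ on a fixed neighborhood of $\bt^*$, since $\alpha_j\pm\eta g>0$ gives $|g|<\alpha_j/\eta$.

We now recover the original claims.

\begin{prop}\label{prop:original}
\begin{enumerate}
\item[(a)] In the setting of Proposition~\ref{prop:standard}, under Assumption~\ref{ass} and for small $\sigma$, claim \eqref{C1} holds in the form
\[
\frac{|S|}{L}\le|\theta_2-c|\le\frac{|S|}{\mu},\qquad S=\frac{\ip}{\alpha_j+c}\,\sigma+o(\sigma).
\]
\item[(b)] For either fit, Assumption~\ref{ass} forces $\mu=O(\sigma)$.
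\item[(c)] In the setting of Proposition~\ref{prop:enlarged}, let $r,\sigma\to0$. Then \eqref{C2} holds. Under Assumption~\ref{ass}, claim \eqref{C3} holds in the form $\theta_1-\beta=\mu^{-1}o(r^2+\sigma)$. If $\E[f_j\mid g]=\beta g$, then \eqref{C3} holds without Assumption~\ref{ass} and without the factor $\mu^{-1}$.
\end{enumerate}
\end{prop}

The factors $1/L$ and $1/\mu$ are those that the original proof absorbs into its asymptotic notation when it passes from the gradient to the parameter. With that convention, (a) and (c) give all three original propositions. By (b), however, $1/\mu$ is unbounded as $\sigma\to0$. In particular, \eqref{C1} does not imply that a shorter window makes the error small.

\section{Examples}\label{sec:examples}

The following closed-form examples show that \eqref{C1} and \eqref{C3} fail if their constants must be independent of $\sigma$. Let $\varphi=2\pi(t+U)$ with $U$ uniform on $[0,1]$, so that the backgrounds below are smooth, bounded, stationary and ergodic. For each small $\sigma$, Assumption~\ref{ass} holds on a compact parameter set, because the Hessian is continuous and positive definite.

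\subsection{Sinusoidal background}

Take $f_i=a\sin\varphi$ and $f_j=a\sin(\varphi-\psi)$, as in the first simulation of \citet{chen2023}, with their values $a=5$, $\alpha_i=\alpha_j=30$ and $c=2$. Then $\ip=\frac{25}{2}\cos\psi$, so Lemma~\ref{lem:interior} applies, and Proposition~\ref{prop:standard} gives
\[
\theta_2-c\longrightarrow\tfrac{5}{12}\cos\psi .
\]
The limit is linear in the inner product, in line with what they observed. Unless $\cos\psi=0$, the error is not $O(\sigma)$.

\subsection{Background with a second harmonic}

Take $f_i=r\cos\varphi$ and $f_j=\frac r2(\cos\varphi+\cos2\varphi)$. Then $g=\sqrt2\cos\varphi$, $\beta=r/(2\sqrt2)$ and $\E[(f_j-\beta g)g^2]=r/4$. Along $\sigma=r^2$, Proposition~\ref{prop:enlarged} gives
\[
\theta_1-\beta=-\frac{r^2}{8\sqrt2\,\alpha_j}+O(r^3),
\]
which is not $o(r^2+\sigma)$. The original proof loses this term where it identifies the linear projection $\beta g$ with $\E[f_j\mid g]$. The impact estimate is unaffected: here $\theta_2-c=O(r^3)$, whereas the limiting error of the standard fit is $r^2/(4\alpha_i)$.

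\section{Conclusion}

The error analysis of \citet{chen2023} follows from the score equation and elementary properties of a Poisson count. The sharper statements support their practical recommendation. Shortening the window does not remove the error of the standard MHP, while regressing on the source background reduces it to $O(r^3+r\sigma)$. Like the original propositions, ours concern the population parameter with $g$ known. They do not cover the estimator in which $g$ is replaced by a smoothed event train.

\appendix

\section{Proofs}\label{app:proofs}

Write $\delta=\theta_2-c$, and let $\F$ be generated by $t$ and the paths of the backgrounds. Given $\F$, the count $X$ is Poisson with mean $A=\int_{(t-\sigma)_+}^t\lambda_i(s)\,ds$, so
\[
\E[X\mid\F]=A,\qquad \E[X(X-1)\mid\F]=A^2,\qquad \mathbb P(X=0\mid\F)=e^{-A}.
\]
Extend $\lambda_i$ by zero outside $[0,T]$. Then $A/\sigma$ is the average of the translates $\lambda_i(t-s)$ over $0\le s\le\sigma$. Hence $\|A\|_2\le\sigma\|\lambda_i\|_2$, and $A/\sigma\to\lambda_i$ in $L^2$ by continuity of translation.

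\begin{lemma}\label{lem:squeeze}
Let $Y$ be a random variable, possibly depending on $\sigma$, with $\min(X,1)\le Y\le X$. As $\sigma\to0$,
\[
\E Y=\alpha_i\sigma+o(\sigma),\qquad \E[f_jY]=\ip\sigma+o(\sigma),\qquad \E[XY]=\alpha_i\sigma+o(\sigma).
\]
\end{lemma}

\begin{proof}
We have $1-e^{-A}\le\E[Y\mid\F]\le A$, and both bounds, divided by $\sigma$, tend to $\lambda_i$ in $L^2$. For the lower bound, use $|e^{-A}-e^{-\sigma\lambda_i}|\le|A-\sigma\lambda_i|$ and dominated convergence for $(1-e^{-\sigma\lambda_i})/\sigma\le\lambda_i$. Taking inner products with $1$ and $f_j$ gives the first two claims. The third follows from $\E X\le\E[XY]\le\E X^2=\E X+\E A^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:standard}}

\begin{proof}
Taking $Z=\lt$ in \eqref{score} shows that $\lambda_j-\lt$ has mean zero. Therefore
\begin{equation}\label{centered}
\theta_0=\alpha_j-\delta\,\E X,\qquad \lambda_j-\lt=f_j-\delta(X-\E X).
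\end{equation}
Taking $Z=(\theta_0+\theta_2)X$, so that $Z/\lt=Y$, now gives
\[
\E[f_jY]=\delta\Cov(X,Y).
\]
The covariance is positive because $Y$ is a strictly increasing function of $X$. Since $\theta_0>0$ and $\theta_2\ge0$, we have $\min(X,1)\le Y\le X$. By Lemma~\ref{lem:squeeze},
\[
\delta=\frac{\ip\sigma+o(\sigma)}{\alpha_i\sigma+o(\sigma)}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:enlarged}}

\begin{proof}
Let $m=\theta_0+\theta_1g$ be the fitted background, and put $d=m-\alpha_j$ and $v=f_j-d$. Then
\[
\lt=m+\theta_2X,\qquad \lambda_j-\lt=v-\delta X,\qquad \E[vg]=\beta-\theta_1 .
\]
Bounds $O(\cdot)$ on random variables are in the supremum norm.

\textit{Step 1: $d$, $v$ and $\delta$ are $O(r)$.}
Let $\bt$ minimize $\Lambda$ on the compact convex set $Q=\{\|d\|_\infty\le\alpha_j/2,\ |\delta|\le c/2\}$, and put $D=\lt-\lambda_{\bt^*}=d+\delta X$. Moving towards $\bt^*$ cannot decrease $\Lambda$, so $\E[(f_j-D)D/\lt]\ge0$. By Cauchy--Schwarz,
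\[
\E[D^2/\lt]\le\E[f_j^2/\lt]\le2r^2/\alpha_j .
\]
For small $\sigma$, the event $X=0$ has probability at least $1/2$ given $\F$. On it, $D=d$ and $\lt\le3\alpha_j/2$. Hence
\[
(\theta_0-\alpha_j)^2+\theta_1^2=\E d^2\le6r^2,
\]
and $|g|\le K$ gives $d,v=O(r)$. Next, $|\delta|\le\|v\|_\infty$. Otherwise $v-\delta X$ would have the sign of $-\delta$ whenever $X\ge1$, and moving $\theta_2$ towards $c$ would decrease $\Lambda$.

For small $r$, the point $\bt$ is thus interior to $Q$ and satisfies \eqref{score}. It is the unique global minimizer, because $\lambda_j>0$ and the linear independence of $1,g,X$ make $\Lambda$ strictly convex.

\textit{Step 2: removing $X$ from the score equation.}
Equation \eqref{score} reads $\E[q(X)Z]=0$, where
\[
q(x)=\frac{v-\delta x}{m+\theta_2x},\qquad q'(x)=-\frac{\delta m+\theta_2v}{(m+\theta_2x)^2}=O(r)\quad\text{for }x\ge0 .
\]
The choice $Z=\lt$ gives $\E v=\delta\,\E X$. For $Z=g$, replace $q(X)$ by $q(0)$, at a cost of $O(r)\E X=O(r\sigma)$. For $Z=X$, replace $q(X)$ by $q(1)$, at a cost of $O(r)\E[X(X-1)]$; this gives $\E[q(1)A]=O(r\sigma^2)$.

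Moreover $\E|A-\sigma\lambda_i|=O(\sigma^2)$. Indeed, the difference is at most $K\sigma^2$ when $t\ge\sigma$, and it is $O(\sigma)$ on the event $t<\sigma$, which has probability $\sigma/T$. Since $q(1)=O(r)$, the three choices of $Z$ yield
\begin{equation}\label{three}
\E v=O(r\sigma),\qquad \E[vg/m]=O(r\sigma),\qquad \E[(v-\delta)w]=O(r\sigma),
\end{equation}
where $w=\lambda_i/(m+\theta_2)$.

\textit{Step 3: solving.}
As $\alpha_j/m=1-d/m$, the second relation in \eqref{three} gives
\begin{equation}\label{slope}
\beta-\theta_1=\E[vg]=\E[vgd/m]+O(r\sigma)=O(r^2+r\sigma).
\end{equation}
The first gives $\theta_0-\alpha_j=-\E v=O(r\sigma)$. Thus $d=\beta g+O(r^2+r\sigma)$ and $v=f_j-\beta g+O(r^2+r\sigma)$. Substituting these and $1/m=1/\alpha_j+O(r)$ into $\E[vgd/m]$ in \eqref{slope} proves the formula for $\theta_1$.

Finally, $f_i$ and $d$ are affine in $g$ with coefficients $O(r)$. So
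\[
w=\frac{\alpha_i+f_i}{\alpha_j+\theta_2+d}=w_0+w_1g+O(r^2)
\]
with constants $w_0=O(1)$ and $w_1=O(r)$. By \eqref{three} and \eqref{slope},
\[
\delta\,\E w=w_0\,\E v+w_1\,\E[vg]+O(r^3+r\sigma)=O(r^3+r\sigma).
\]
Since $w$ is bounded away from zero, this proves the formula for $\theta_2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:original}}

\begin{proof}
Write $\partial_2$ for the derivative in $\theta_2$.

(a) Put $S=-\partial_2\Lambda(\theta_0,c)$ and $Y'=(\theta_0+c)X/(\theta_0+cX)$. Proposition~\ref{prop:standard} gives $\delta=O(1)$, so $\theta_0=\alpha_j+O(\sigma)$ by \eqref{centered}. Lemma~\ref{lem:squeeze} applies to $Y'$, and
\[
S=\frac{\E[(f_j+\alpha_j-\theta_0)Y']}{\theta_0+c}=\frac{\ip}{\alpha_j+c}\,\sigma+o(\sigma).
\]
For small $\sigma$, the segment from $(\theta_0,c)$ to $\bt_{KL}$ lies in the parameter set. As $\partial_2\Lambda(\bt_{KL})=0$, the mean value theorem gives $S=H\delta$, where $H\in[\mu,L]$ is a value of $\partial_2^2\Lambda$ on this segment.

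(b) For either fit,
\[
\mu\le\partial_2^2\Lambda(\bt^*)=\E\frac{\lambda_jX^2}{(\alpha_j+cX)^2}\le\frac{\E[\lambda_jX]}{c\,\alpha_j}
=\frac{\E[(\alpha_j+f_j+c)A]+c\,\E A^2}{c\,\alpha_j}=O(\sigma).
\]

(c) We have $r^3+r\sigma=o(r^2+\sigma)$, which gives \eqref{C2}. By \eqref{slope} and (b), $\mu(\theta_1-\beta)=O(\sigma r^2+r\sigma^2)=o(r^2+\sigma)$. If $\E[f_j\mid g]=\beta g$, then $\E[(f_j-\beta g)g^2]=0$, and Proposition~\ref{prop:enlarged} gives $\theta_1-\beta=O(r^3+r\sigma)$.
\end{proof}

\subsection{Existence of an interior minimizer}

The proofs above do not use the next lemma. It serves to check the hypothesis of Proposition~\ref{prop:standard} in examples.

\begin{lemma}\label{lem:interior}
If $c\alpha_i+\ip>0$ and $\sigma$ is small, then the standard fit has a minimizer, and every minimizer is a zero of $\nabla\Lambda$.
\end{lemma}

\begin{proof}
We have $\lt=\theta_0$ on $\{X=0\}$ and $\lt\le(\theta_0+\theta_2)X$ elsewhere. Hence, for a constant $C$ independent of $\bt$,
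\[
\Lambda(\bt)\ge\theta_0+\theta_2\E X-\E[\lambda_j\mathbf 1_{X=0}]\log\theta_0-\E[\lambda_j\mathbf 1_{X\ge1}]\log(\theta_0+\theta_2)-C .
\]
The right side tends to infinity as $\theta_0\downarrow0$ or $|\bt|\to\infty$, so a minimizer exists in $\{\theta_0>0,\ \theta_2\ge0\}$. If it had $\theta_2=0$, then $\theta_0=\E\lambda_j$ and $0\le\partial_2\Lambda=-\Cov(X,\lambda_j)/\E\lambda_j$. But Lemma~\ref{lem:squeeze} with $Y=X$ gives $\Cov(X,\lambda_j)=(c\alpha_i+\ip)\sigma+o(\sigma)>0$. So every minimizer is interior.
\end{proof}

\end{document}
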